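# The jackknife log likelihood in singular models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Jackknife; Unbiased estimation; Kullback–Leibler divergence; Information criterion; Singular model; Loss of identifiability

**Abstract.** The jackknife log likelihood $J_n$ was introduced as an asymptotically unbiased estimator of $n\max_\theta E\log f_\theta(X)$ in regular models. We find its bias without assuming identifiability, an interior optimum or a nonsingular Hessian. Let the parameter space be compact and semianalytic, and let the log likelihood ratio be analytic in the parameter with a square integrable complex envelope. Let the iid observations have a positive continuous density on a connected open set, on which the model is continuously differentiable. Then (a) the maximized log likelihood has bias $(\kappa+o(1))n^\alpha$ for a rational $\alpha\in[0,1/2]$, and $J_n$ has bias $(\alpha\kappa+o(1))n^\alpha$; (b) $J_n$ is asymptotically unbiased if and only if the variance of the log likelihood ratio is at most a constant times the excess Kullback–Leibler divergence, as it is whenever the model contains the truth; and (c) on arbitrary sample spaces the same conclusions hold for the delete-$d$ jackknife with $d\to\infty$ and $d=o(n)$, where $d\to\infty$ cannot be dropped. Unbiasedness is also proved for overfitted normal location mixtures with bounded means. All results are for a fixed true distribution.

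## 1. Introduction

Candidate models are commonly ranked by how near they come to the density $g$ of the data. For a family $\mathcal M=\{f_\theta:\theta\in\Theta\}$, the smallest Kullback–Leibler (KL) divergence is

$$\min_\theta D_{KL}[g;f_\theta]=E\log g(X)-M,\qquad M=\max_\theta E\log f_\theta(X),$$

so the ranking is decided by $M$. The maximized log likelihood $\hat L_n$ overestimates $nM$. Lee, Babu and Rao (2012) corrected it by the jackknife,

$$J_n=n\hat L_n-\sum_{i=1}^n\hat L_{-i},$$

where $\hat L_{-i}$ omits the $i$th observation, and called $-2J_n$ the jackknife information criterion (JIC). Their main result, Theorem 3, concludes from a Taylor expansion that $EJ_n-nM\to0$. It assumes identifiability, a unique interior optimum and a nonsingular Hessian. These assumptions fail for a mixture with a superfluous component or a network with a superfluous unit, which are natural candidates in a selection problem.

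Later analyses of jackknife bias correction, such as Hahn et al. (2024) on higher order efficiency and Lin et al. (2024) on growing dimension, also assume smoothness and nonsingularity. Choi et al. (2026) estimate $M$ with a correction derived from Wilks' theorem. For singular models, the limit law of the likelihood ratio is well understood (Dacunha-Castelle and Gassiat, 1997; Liu and Shao, 2003; Drton, 2009; Watanabe, 2009). Information criteria for such models have been built from the Bayes predictive distribution (Watanabe, 2010) and from the geometry of the model (Mitchell et al., 2022). We know of no general result on the bias of $J_n$ in this setting.

A limit law does not settle the question. With $a_n=E\hat L_n-nM$,

$$EJ_n-nM=n(a_n-a_{n-1}).\tag{1}$$

If $a_n=\kappa n^\alpha+o(n^\alpha)$, formal differentiation suggests a bias of $\alpha\kappa n^\alpha$. This calculation underlies the generalized jackknife (Gray and Schucany, 1972) and its use for optimal values (Partani, 2007). But (1) multiplies the remainder by $n$, and Jiao and Han (2020) showed that the delete-one jackknife can fail badly for nonsmooth functions of a binomial proportion. In a singular model $\hat L_n$ may be nonsmooth, because deleting one observation can move the fit to another local maximum.

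We prove that the formal answer is correct under a continuity condition on the data. Without that condition it is correct as soon as the number of deleted observations tends to infinity, however slowly, while remaining $o(n)$. The proof replaces the Taylor expansion by convexity and integration by parts.

Section 2 lists the assumptions and treats $\hat L_n$. Section 3 studies the response of the fit to the deleted observations. Section 4 proves the main result, Theorem 3, and recovers the regular case under a second moment condition. Section 5 verifies the assumptions for analytic models, characterizes unbiasedness among them, and shows that bounded deletion can fail for lattice data. Section 6 discusses the scope of the results.

## 2. Preliminaries

Let $X,X_1,X_2,\ldots$ be iid with law $P$. The set $\Theta\subset\mathbb R^p$ is compact, $l_\theta=\log f_\theta$ is continuous in $\theta$, and $E\sup_\theta|l_\theta(X)|<\infty$. Fix any maximizer $\theta_g$ of $El_\theta(X)$, and put

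$$r_\theta=l_\theta-l_{\theta_g},\qquad K(\theta)=-Er_\theta(X),\qquad L_n(\theta)=\sum_{i\le n}l_\theta(X_i).$$

For a function $z$ on a compact Euclidean set, $\|z\|$ is the supremum norm and $\|z\|_L$ is $\|z\|$ plus the Lipschitz constant. The norm of $L^2(P)$ is $\|\cdot\|_2$. Constants $C$ may change from line to line, and $0^0=1$. The first three conditions below are assumed in Lemma 1 and Theorems 1–3. The fourth is used only where stated.

**(S1)** There are $\tau\in[0,1/2]$, a compact Euclidean set $T$, a continuous $k:T\to[0,\infty)$ and centered functions $s_t$ such that, outside one null set,
$$\{r_\theta:\theta\in\Theta\}=\{k(t)^\tau s_t-k(t):t\in T\}\cup\{0\}.$$

**(S2)** The function $\xi(x):t\mapsto s_t(x)$ satisfies $E\|\xi(X)\|_L^2<\infty$.

**(S3)** If $\tau>0$, each point of $T_0=\{t:k(t)=0\}$ is the start of a continuous path in $T$ along which $k$ is positive thereafter.

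**(S4)** $X=(X',X'')$, where $X'$ ranges over a connected open Euclidean set $\Omega$ and $X''$ is arbitrary, possibly constant. For each $x''$, the conditional density $g(x'|x'')$ is positive and continuous on $\Omega$, the partial derivatives $\partial_js_t$ in $x'$ are continuous in $(t,x')$, and $\|\partial_j\xi\|_L$ is locally bounded in $x'$. The closed span $\mathcal H$ of $\{s_t:t\in T_0\}$ in $L^2(P)$ contains no nonzero function of $X''$ alone.

**Remark on (S1).** For $\tau=1/2$ this is a version of the locally conic parametrization of Dacunha-Castelle and Gassiat (1997) and of the standard form of Watanabe (2009). We always obtain it from a factorization

$$r_\theta+K(\theta)=\gamma(\theta)^\top q(\theta,\cdot),\qquad|\gamma|\le CK^\tau,\tag{2}$$

with $\gamma$ continuous, $q$ centered and $E\|q(\cdot,X)\|_L^2<\infty$. For $\tau>0$, (2) gives (S1) and (S2) with

$$T=\text{closure of }\{(\theta,\gamma(\theta)/K(\theta)^\tau):K(\theta)>0\},\qquad k(\theta,w)=K(\theta),\qquad s_{(\theta,w)}=w^\top q(\theta,\cdot).\tag{3}$$

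Let $B$ be the smallest closed subspace of $C(T)$ that contains $\xi(X)$ almost surely, and let $Z_n=n^{-1/2}\sum_{i\le n}\xi(X_i)$. Let $W$ be the centered Gaussian process on the centered functions in $L^2(P)$ with $EW(u)W(u')=Euu'$, and put $G(t)=W(s_t)$.

If $\zeta$ is centered and $E\|\zeta(X)\|_L^2<\infty$, then $n^{-1/2}\sum_{i\le n}\zeta(X_i)$ has a Gaussian limit in $C(T)$ (Jain and Marcus, 1975), and its squared norm is uniformly integrable (de Acosta and Giné, 1979). In particular $Z_n\Rightarrow G$, and $G\in B$ almost surely. Below, "passing to the limit" means combining these facts with the Skorokhod representation and Lemma 1.

Write $\delta_t$ for evaluation at $t$, and define

$$\alpha=\frac{1-2\tau}{2(1-\tau)},\qquad F_n(z)=\max_{(\mu,c)\in\mathcal V_n}(\mu z-c),\qquad F(z)=\max_{(\mu,c)\in\mathcal V}(\mu z-c),$$

where

$$\mathcal V_n=\{(c^\tau\delta_t,c):t\in T,\ c=n^{1-\alpha}k(t)\}\cup\{(0,0)\},\qquad \mathcal V=\{(c^\tau\delta_t,c):t\in T_0,\ c\ge0\}\cup\{(0,0)\}.$$

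Since $1/2-\tau(1-\alpha)=\alpha$, condition (S1) gives

$$\hat L_n-L_n(\theta_g)=n^\alpha F_n(Z_n).\tag{4}$$

Choose a maximizer $(\mu_n(z),c_n(z))$ measurably in $z$. The function $F_n$ is convex, and

$$\mu_n(z)w\le F_n(z+w)-F_n(z)\le\mu_n(z+w)w.\tag{5}$$

**Lemma 1.**

1. *$\|\mu_n(z)\|\le1+\|z\|$, and $F_n(z)$ and $c_n(z)$ lie in $[0,(1+\|z\|)^2]$.*
2. *If $z_n\to z$, then $F_n(z_n)\to F(z)$ and $c_n(z_n)\to\tau F(z)/(1-\tau)$.*
3. *Almost surely there is a bounded linear functional $\mu(G)$ on $B$ such that $\mu_n(z_n)w_n\to\mu(G)w$ whenever $z_n\to G$ and $w_n\to w$ in $B$. The number $\mu(G)w$ depends only on the restrictions of $G$ and $w$ to $T_0$, and $\mu(G)G=F(G)/(1-\tau)$.*

**Proof.** A maximizer satisfies $c\le c^\tau\|z\|$, which gives the first part.

Let $z_n\to z$. The numbers $c_n(z_n)$ are bounded and $n^{1-\alpha}\to\infty$. By compactness of $T$, every subsequence of the maximizers therefore has a further subsequence converging to a point of $\mathcal V$, weakly* in the first coordinate. Hence $\limsup F_n(z_n)\le F(z)$.

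Conversely, let $\tau>0$, $c>0$ and $t\in T_0$. By (S3) and the intermediate value theorem there are $t_n\to t$ with $n^{1-\alpha}k(t_n)=c$ for large $n$. Points of $\mathcal V$ with $c=0$ already belong to $\mathcal V_n$, and only these matter if $\tau=0$. Thus $F_n(z_n)\to F(z)$, and all the limit points above are maximizers for $F(z)$. Optimizing over $c$ shows that such a maximizer has $c=\tau\mu z$, so that $F(z)=(1-\tau)\mu z$. This gives the second part.

Each $z\in B$ induces a continuous function on the compact set $\{s_t:t\in T_0\}\cup\{0\}\subset L^2(P)$, by $s_t\mapsto z(t)$ and $0\mapsto0$. A continuous Gaussian process on a compact metric space whose increments between distinct points have positive variance almost surely has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). Consequently all maximizers for $F(G)$ define the same functional on $B$, and the third part follows. □

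Put $\kappa=EF(G)$ and $m=E[\mu(G)G]=\kappa/(1-\tau)$. Passing to the limit and using (4) gives the following theorem. For $\tau=1/2$ it is a familiar kind of statement in the singular likelihood theory cited above.

**Theorem 1.** *Under (S1)–(S3),*

$$n^{-\alpha}a_n\to\kappa,\qquad E[\mu_n(Z_n)Z_n]\to m,\qquad Ec_n(Z_n)\to\tau m.$$

## 3. Response of the fit to deleted observations

Let $d=d_n\ge1$ satisfy $d=o(n)$, and put

$$N=n-d,\qquad h=\sqrt{d/n},\qquad Z=n^{-1/2}\sum_{i\le N}\xi(X_i).$$

For nonrandom $z,w\in B$ define

$$\psi_n(z)=h^{-2}E[F_n(Z+hz)-F_n(Z)-h\mu_n(Z)z],\qquad \psi_n'(z)w=h^{-1}E[\mu_n(Z+hz)w-\mu_n(Z)w].$$

By (5), $\psi_n$ is convex and nonnegative, $\psi_n(0)=0$, and $\psi_n'(z)$ is a subgradient at $z$. For a bounded centered function $u$, let $v_u=E[u(X)\xi(X)]\in B$.

Although $\mu_n$ may jump, its average response is asymptotically linear in enough directions $v_u$. The argument borrows the leave-one-out device of Stein's method (Stein, 1972) and the idea of integrating by parts in each summand, as in Bally and Caramellino (2016).

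**Theorem 2.** *Assume (S1)–(S3), and either $d\to\infty$ or (S4). There is a linear space $\mathcal U$ of bounded centered functions whose orthogonal projection on $\mathcal H$ is dense in $\mathcal H$, such that for each $u\in\mathcal U$,*

$$|\psi_n'(z)v_u|\le C_u(1+\|z\|),\qquad \psi_n'(z_n)v_u\to E[W(u)\mu(G)z]\quad\text{whenever }z_n\to z\text{ in }B.\tag{6}$$

**Proof.** In each case we establish, for $y\in B$ with $\|y\|\le1$, an identity

$$E[\mu_n(Z+y)v_u]=E[UF_n(Z^*+y)]-n^{-1/2}R_n(y).\tag{7}$$

Here $(Z^*,U)\Rightarrow(G,W(u))$ are normalized sums, and $R_n(y)$ is bounded uniformly in $n$ and $y$.

*The case $d\to\infty$.* Let $\mathcal U$ consist of all bounded centered functions, and put

$$Z^*=Z+n^{-1/2}\xi(X_{N+1}),\qquad U=\frac{\sqrt n}{N+1}\sum_{i\le N+1}u(X_i),$$

$$D=F_n(Z^*+y)-F_n(Z+y)-n^{-1/2}\mu_n(Z+y)\xi(X_{N+1}).$$

By (5), $D\ge0$. By (5), independence and exchangeability,

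$$ED\le n^{-1/2}E[\mu_n(Z^*+y)\xi(X_{N+1})]=\frac{E[\mu_n(Z^*+y)Z^*]}{N+1}\le\frac Cn.$$

Multiply the definition of $D$ by $\sqrt n\,u(X_{N+1})$, take expectations, and use exchangeability again. This gives (7) with $R_n(y)=nE[u(X_{N+1})D]$, which is bounded because $u$ is.

*The case (S4).* Take $\varphi\in C_c^\infty(\Omega)$ and a coordinate $j$. Take a measurable set $S$ of values of $x''$ such that $1/g(x'|x'')$ and $\|\partial_j\xi\|_L$ are bounded on $\operatorname{supp}\varphi\times S$. Countably many such sets cover all values of $x''$. Put

$$u=-\frac{1_S(x'')\,\partial_j\varphi(x')}{g(x'|x'')},\qquad \dot\xi=\frac{1_S(x'')\,\varphi(x')}{g(x'|x'')}\,\partial_j\xi,$$

and let $\mathcal U$ be the span of these $u$.

Suppose $e\in\mathcal H$ is orthogonal to $\mathcal U$. Varying $S$, and taking a countable dense set of $\varphi$, shows that $e(\cdot,x'')$ has zero distributional gradient for almost every $x''$. Since $\Omega$ is connected, $e$ is a function of $X''$, so $e=0$. This proves the density assertion.

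By linearity it suffices to treat a single $u$ of the displayed form. The function $\dot\xi$ is bounded in $\|\cdot\|_L$, and integration by parts gives $E\dot\xi=v_u$. Also $\dot\xi\in B$ almost surely, because for almost every $x''$ the continuous map $\xi(\cdot,x'')$ takes all its values in $B$.

As a function of $X_i'$, $F_n(Z+y)$ is locally Lipschitz. By the left inequality in (5), its $j$th partial derivative equals $n^{-1/2}\mu_n(Z+y)\partial_j\xi(X_i)$ wherever it exists. Integration by parts yields

$$\sqrt n\,E[u(X_i)F_n(Z+y)]=E[\mu_n(Z+y)\dot\xi(X_i)],\qquad i\le N.$$

Averaging over $i$ gives (7) with $Z^*=Z$ and

$$U=\frac{\sqrt n}N\sum_{i\le N}u(X_i),\qquad R_n(y)=E[\mu_n(Z+y)\dot Z],\qquad \dot Z=\frac{\sqrt n}N\sum_{i\le N}(\dot\xi(X_i)-v_u).$$

Again $R_n$ is bounded. The pair $(Z,\dot Z)$ has a Gaussian limit $(G,\dot G)$. Passing to the limit, $R_n(y_n)\to E[\mu(G)\dot G]$ for every sequence $y_n\to0$, so $R_n(y_n)-R_n(0)\to0$.

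*Conclusion.* For $h\|z\|\le1$, subtracting (7) at $y=0$ from (7) at $y=hz$ gives

$$\psi_n'(z)v_u=E\left[U\,\frac{F_n(Z^*+hz)-F_n(Z^*)}h\right]-\frac{R_n(hz)-R_n(0)}{\sqrt d}.\tag{8}$$

The difference quotient lies between $\mu_n(Z^*)z$ and $\mu_n(Z^*+hz)z$. This proves the bound in (6) when $h\|z\|\le1$. When $h\|z\|>1$, Lemma 1 gives $|\psi_n'(z)v_u|\le Ch^{-1}(1+h\|z\|)\le2C\|z\|$.

Now let $z_n\to z$. The first term of (8) at $z_n$ tends to $E[W(u)\mu(G)z]$, and the second tends to zero in both cases. □

## 4. Bias of the jackknife information criterion

**Definition 1.** The delete-$d$ jackknife log likelihood is

$$J_{n,d}=\frac nd\,(\hat L_n-\bar L_{n-d}),$$

where $\bar L_{n-d}$ is the average of the maximized log likelihoods over any fixed nonempty family of subsamples of size $n-d$.

With $d=1$ and all $n$ subsamples, this is $J_n$. In general $EJ_{n,d}-nM=(n/d)(a_n-a_{n-d})$.

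**Theorem 3.** *Assume (S1)–(S3) and $d=o(n)$. Then $\limsup n^{-\alpha}|EJ_{n,d}-nM|\le\kappa$. If in addition (S4) holds or $d\to\infty$, then*

$$EJ_{n,d}=nM+\alpha\kappa n^\alpha+o(n^\alpha).\tag{9}$$

*In particular, under (S1)–(S4) with $\tau=1/2$, we have $EJ_n-nM\to0$.*

**Proof.** For each $t\in T$, the log likelihood ratio of the first $N$ observations is $\{\sqrt n\,k(t)^\tau Z(t)-nk(t)\}+dk(t)$. Evaluate it at the maximizer of the braces and at its own maximizer, allowing the zero function in both cases. We get

$$dn^{\alpha-1}c_n(Z)\le\hat L_N-L_N(\theta_g)-n^\alpha F_n(Z)\le dN^{\alpha-1}c_N(Z_N).$$

Both $Ec_n(Z)$ and $Ec_N(Z_N)$ tend to $\tau m$. Put $\eta=d^{-1/2}\sum_{N<i\le n}\xi(X_i)$, so that $Z_n=Z+h\eta$. By (4),

$$n^{-\alpha}(EJ_{n,d}-nM)=\Delta_n-\tau m+o(1),\qquad \Delta_n=h^{-2}E[F_n(Z_n)-F_n(Z)]=E\psi_n(\eta).\tag{10}$$

For a centered square integrable $B$-valued function $\zeta$, define $\eta^\zeta$ and $Z_n^\zeta$ like $\eta$ and $Z_n$, with $\zeta$ in place of $\xi$. Since $\eta^\zeta$ is independent of $Z$, and $Z_n$ is symmetric in the observations,

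$$E[\psi_n'(\eta)\eta^\zeta]=h^{-1}E[\mu_n(Z_n)\eta^\zeta]=E[\mu_n(Z_n)Z_n^\zeta].\tag{11}$$

Take $\zeta=\xi$ and use $0\le\psi_n(\eta)\le\psi_n'(\eta)\eta$. Then $0\le\Delta_n\le m+o(1)$. As $\tau m\le(1-\tau)m=\kappa$, the first assertion follows.

Since $(1/2-\tau)m=\alpha\kappa$, it remains to prove that $\Delta_n\to m/2$. By taking subsequences, we may assume that $d$ is constant or tends to infinity.

By Theorem 2 and the Gram–Schmidt process, there are $u_1,u_2,\ldots\in\mathcal U$ whose projections $e_1,e_2,\ldots$ form an orthonormal basis of $\mathcal H$, possibly finite. Write $v_j=v_{u_j}$. The variable $W(u_j-e_j)$ is independent of the restriction of $G$ to $T_0$, so

$$\beta_j(z):=E[W(u_j)\mu(G)z]=E[W(e_j)\mu(G)z].$$

Put $G^\ell=\sum_{j\le\ell}W(e_j)v_j$ and $m_\ell=\sum_{j\le\ell}\beta_j(v_j)=E[\mu(G)G^\ell]$. For $t\in T_0$ we have $v_j(t)=E[e_js_t]$. Thus, on $T_0$, $G^\ell$ is the conditional expectation of $G$ given $W(e_1),\ldots,W(e_\ell)$. By martingale convergence in $C(T_0)$, it tends to $G$ in mean square. Hence $m_\ell\to m$.

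Fix $\ell$, and put

$$\zeta=\xi-\sum_{j\le\ell}e_jv_j,\qquad \varepsilon_{nj}=d^{-1/2}\sum_{N<i\le n}e_j(X_i),\qquad w_n=\sum_{j\le\ell}\varepsilon_{nj}v_j.$$

Then $E\|\zeta\|_L^2<\infty$ and $\eta=\eta^\zeta+w_n$. The pair $(\varepsilon_n,\eta^\zeta)$ converges in law to some $(\varepsilon,\eta_\infty)$ with

$$E\varepsilon_i\varepsilon_j=1_{\{i=j\}},\qquad E[\varepsilon_j\eta_\infty]=E[e_j\zeta].$$

The last function vanishes on $T_0$, so $E[\varepsilon_j\beta_j(\eta_\infty)]=0$. Take a Skorokhod representation of this convergence, and let $w=\sum_{j\le\ell}\varepsilon_jv_j$.

For the lower bound, (6) and dominated convergence give, almost surely,

$$\psi_n(\eta)\ge\psi_n(\eta)-\psi_n(\eta^\zeta)=\int_0^1\psi_n'(\eta^\zeta+\lambda w_n)w_n\,d\lambda\ \longrightarrow\ \sum_{j\le\ell}\varepsilon_j\beta_j(\eta_\infty+w/2).$$

The limit has mean $m_\ell/2$. Since $\psi_n(\eta)\ge0$, Fatou's lemma yields $\liminf\Delta_n\ge m_\ell/2$.

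For the upper bound, convexity gives

$$\psi_n(\eta)\le\psi_n(w_n)+\psi_n'(\eta)\eta^\zeta.$$

As above, $\psi_n(w_n)\to\sum_j\varepsilon_j\beta_j(w/2)$. By (6), $\psi_n(w_n)\le C(1+|\varepsilon_n|^2)$, which is uniformly integrable. Therefore $E\psi_n(w_n)\to m_\ell/2$. Passing to the limit in (11), the expectation of the second term tends to $E[\mu(G)(G-G^\ell)]=m-m_\ell$. Altogether,

$$\frac{m_\ell}2\le\liminf\Delta_n\le\limsup\Delta_n\le m-\frac{m_\ell}2.$$

Letting $\ell$ increase to the dimension of $\mathcal H$ finishes the proof. □

In regular models no condition on the sample space is needed. The next proposition is the unbiasedness statement of Lee et al. (2012), with two derivatives instead of three and a second moment instead of a first.

**Proposition 1.** *Let $l_\theta$ be twice continuously differentiable on a neighborhood of $\Theta$, with its first two derivatives dominated there by a square integrable function. Let $\theta_g$ be unique and interior, and let $\Lambda=-E\nabla^2l_{\theta_g}(X)$ be positive definite. Then $EJ_n-nM\to0$.*

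**Proof.** Put $\phi_\theta=r_\theta+K(\theta)$ and $\gamma=\theta-\theta_g$. Take $q=\int_0^1\nabla\phi_{\theta_g+\lambda\gamma}\,d\lambda$ near $\theta_g$ and $q=\phi_\theta\gamma/|\gamma|^2$ away from it, joined by a smooth cutoff. This gives (2) with $\tau=1/2$, and rays from $\theta_g$ give (S3).

Let $\hat\theta$ and $\hat\theta_{-1}$ be the maximizers selected as in Section 2, with and without $X_1$. Put

$$A_n=n\{\hat L_{-1}-L_{-1}(\hat\theta)\}\ge0,\qquad A_n'=n\{\hat L_n-L_n(\hat\theta_{-1})\}\ge0.$$

By exchangeability,

$$EJ_n-nM=a_n-EA_n=EA_n'-nEK(\hat\theta_{-1}).$$

By Theorem 1, both $a_n$ and $nEK(\hat\theta_{-1})$ tend to $\kappa$. Write $V=\nabla l_{\theta_g}(X_1)$. The usual quadratic limit of (4) identifies $\kappa=E[V^\top\Lambda^{-1}V]/2$.

Both maximizers are strongly consistent, and the averaged Hessians tend to $-\Lambda$ uniformly on shrinking neighborhoods of $\theta_g$. Subtracting the two likelihood equations gives $n(\hat\theta-\hat\theta_{-1})\to\Lambda^{-1}V$. Hence $A_n$ and $A_n'$ tend to $V^\top\Lambda^{-1}V/2$ almost surely. By Fatou's lemma, the first expression for the bias has upper limit at most zero, and the second has lower limit at least zero. □

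**Remark on the moment condition.** The integrable envelope in condition (J4) of Lee et al. (2012) is not enough. Let $\Theta=[-2,2]$ and $X=(Y,I)$, with $Y$ standard normal and $I\ge0$ an independent integer satisfying $P(I=j)=\epsilon\,1000^{-j}$ for $j\ge1$. Let $\chi_0=0$, and let $\chi_j$ be rescaled smooth bumps of height one with disjoint supports of width $2^{-j-1}$ in $[1,2]$. Put

$$f_\theta=g\exp\{\theta Y-\theta^2/2-100^I(1-\chi_I(\theta))\},$$

and place the remaining mass at a point outside the support of $g$. For small $\epsilon$, their (J1)–(J5) hold with $\theta_g=0$. When $n=100^j/4$, the value $j$ occurs in the sample with probability of order $n^{-1/2}$. On that event the log likelihood ratio at the peak of $\chi_j$ has conditional mean at least $2n$. So $a_n$ is at least of order $\sqrt n$ along these $n$, and by (1) the bias of $J_n$ is unbounded.

## 5. When candidate models are singular

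In this section $\Theta$ is compact and semianalytic, that is, locally a finite union of sets defined by finitely many analytic equations and inequalities. Call a family $\phi_\theta(x)$ *$L^i$-analytic* if it extends holomorphically in $\theta$ to a fixed open set $O\subset\mathbb C^p$ containing $\Theta$, is real at real points and measurable in $x$, and has envelope $H=\sup_{\theta\in O}|\phi_\theta|\in L^i(P)$. We consider two classes of models.

**(A)** The family $r_\theta$ is $L^2$-analytic. The model need not contain $g$.

**(B)** The model contains $g$, its densities have a common support, $f_\theta/g$ is $L^4$-analytic, and $E\|r_\cdot(X)\|_L^4<\infty$.

For these classes the following condition will imply (S4).

**(C)** $X=(X',X'')$ has a conditional density as in (S4). The holomorphic extension in (A) or (B) has derivatives in $x'$ that are continuous in $(\theta,x')\in O\times\Omega$. Either $X''$ is constant, or $E[e^{r_\theta}\mid X'']=1$ for all $\theta$.

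The last alternative holds for a correctly specified regression of $X'$ on $X''$ with common support.

We first need a factorization. The use of finitely generated ideals to describe a singular likelihood comes from singular learning theory (Watanabe, 2009).

**Lemma 2.** *If $\phi_\theta$ is $L^2$-analytic, there is a real analytic vector function $\gamma$ near $\Theta$ such that, for almost every $x$ and all $\theta\in\Theta$,*

$$\phi_\theta(x)=\gamma(\theta)^\top q(\theta,x),\qquad \|q(\cdot,x)\|_L\le CH(x),\qquad |\gamma(\theta)|\le\|\phi_\theta\|_2\le C|\gamma(\theta)|.$$

*If the extension of $\phi$ is centered, so is $q$. If it has the derivatives described in (C), then $x'\mapsto q(\cdot,x)$ is continuously differentiable for the norm $\|\cdot\|_L$.*

**Proof.** Replace $O$ by a relatively compact neighborhood of $\Theta$ within it. Regard $\phi(X)$ as a random element of the Hilbert space of square integrable holomorphic functions on $O$. Let $(e_j)$ be an orthonormal basis of the real square integrable functions of $\phi(X)$. Put $\gamma_j=E[e_j\phi]$, and let $\mathcal E$ be the closed span of the $\gamma_j$. A continuous functional that vanishes on $\mathcal E$ vanishes at $\phi(X)$ almost surely. Hence $\phi(X)\in\mathcal E$ almost surely.

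Fix a point of $\Theta$. Ideals of holomorphic germs at that point are finitely generated, and are closed under uniform convergence on a neighborhood (Hörmander, 1990, Section 6.3). So for some $\nu$, every $f\in\mathcal E$ has a local representation $f=\sum_{j\le\nu}\gamma_jq_j$ with holomorphic $q_j$.

Let $\mathcal E_i$ consist of those $f$ that have such a representation on the polydisc of radius $1/i$, with all $|q_j|\le i$. These sets are convex and symmetric, are closed by Montel's theorem, and cover $\mathcal E$. By Baire's theorem one of them contains a ball about zero. On the corresponding polydisc, the coefficients of least $L^2$ norm depend linearly and boundedly on $f$. Cauchy's estimates bound their Lipschitz norms on a smaller polydisc.

Cover $\Theta$ by finitely many of these smaller polydiscs, use the largest $\nu$, join the coefficients by a smooth partition of unity, and take real parts. Composing with the orthogonal projection onto $\mathcal E$, we obtain $q(\cdot,x)$ as the image of $\phi(x)$ under one bounded real linear map into the Lipschitz functions on $\Theta$. This gives all the assertions about $q$, and the upper bound on $\|\phi_\theta\|_2$. The lower bound is Bessel's inequality. □

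**Theorem 4.** *Let $\Theta$ be compact and semianalytic, and let $d=o(n)$. Suppose that either (C) holds, in which case $d=1$ is allowed, or $d\to\infty$.*

1. *Under (A), there is a largest $\tau\in[0,1/2]$ such that $\operatorname{Var}r_\theta\le CK(\theta)^{2\tau}$ on $\Theta$ for some $C$. It is rational, and with $\alpha=(1-2\tau)/(2-2\tau)$,*
$$E\hat L_n-nM=(\kappa+o(1))n^\alpha,\qquad EJ_{n,d}-nM=(\alpha\kappa+o(1))n^\alpha,$$
*where $\kappa>0$ if $\alpha>0$. Consequently $EJ_{n,d}-nM\to0$ if and only if, for some $C$,*
$$\operatorname{Var}r_\theta\le CK(\theta)\quad\text{for all }\theta\in\Theta.\tag{12}$$
2. *Under (A) with $g\in\mathcal M$, and under (B), $EJ_{n,d}-nM\to0$.*

Inequality (12) is the Bernstein condition of learning theory (Bartlett and Mendelson, 2006).

**Proof.** We use two properties of globally subanalytic sets, the class definable from polynomials and analytic functions restricted to compact boxes (van den Dries and Miller, 1996). First, a function of one variable in this class either vanishes near $0+$ or is asymptotic there to a nonzero multiple of a rational power. Second, each point in the closure of such a set is the limit of a continuous path in the set.

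Assume (A), and apply Lemma 2 to $\phi_\theta=r_\theta+K(\theta)$. The function $K$ is analytic, so the first property applies to the bounded function

$$\Gamma(\epsilon)=\max\{|\gamma(\theta)|:K(\theta)\le\epsilon\}.$$

If $\Gamma$ vanishes near zero, then $\tau=1/2$. Otherwise $\Gamma(\epsilon)\sim c\epsilon^{\tau^*}$ with $c>0$ and a rational $\tau^*\ge0$, and $\tau=\min(\tau^*,1/2)$. For $\tau>0$, (3) gives (S1) and (S2), and the second property gives (S3). For $\tau=0$, take $T=\Theta$, $k=K$ and $s_\theta=\phi_\theta$.

Suppose $\tau<1/2$. The maximizers defining $\Gamma(\epsilon)$ have $\|\phi_\theta\|_2/K(\theta)^\tau$ bounded below as $\epsilon\to0$. A limit point gives $t\in T_0$ with $\|s_t\|_2>0$. Since $F(G)>0$ whenever $G(t)>0$, we get $\kappa>0$.

Suppose next that $Ee^{r_\theta}\le1$ for all $\theta$, as is the case if $g\in\mathcal M$. Then $K(\theta)\ge E[e^{r_\theta}-1-r_\theta]$. By Lemma 2, $|r_\theta|\le(CH+1)\|r_\theta\|_2$. Choose $H_0$ with $E[(CH+1)^2;H>H_0]\le1/2$. On $\{H\le H_0\}$ the functions $r_\theta$ are uniformly bounded. So for some $c>0$,

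$$K(\theta)\ge cE[r_\theta^2;H\le H_0]\ge\tfrac c2\|r_\theta\|_2^2,$$

and $\tau=1/2$.

Assume now (B), and apply Lemma 2 to $\phi_\theta=e^{r_\theta}-1$, which has mean zero for $\theta\in\Theta$. Define the smooth functions

$$\lambda_1(r)=\frac r{e^r-1},\qquad \lambda_2(r)=\frac{e^r-1-r}{(e^r-1)^2}.$$

The derivative of $\lambda_1$ is bounded, and $0<\lambda_2(r)\le C(1+|r|)$. We have $r_\theta=\gamma^\top\tilde q$ with $\tilde q=q\lambda_1(r_\theta)$, and the fourth moment assumptions give $E\|\tilde q\|_L^2<\infty$. Moreover,

$$K(\theta)=Q(\theta,\gamma(\theta)),\qquad Q(\theta,w)=E[(w^\top q(\theta,X))^2\lambda_2(r_\theta(X))].$$

On the closure $T'$ of $\{(\theta,\gamma/|\gamma|):\gamma(\theta)\ne0\}$ we have $\|w^\top q\|_2\ge1$. Thus $Q$ is positive there, and it is continuous by dominated convergence. Hence (2) holds with $\tau=1/2$ and coefficient $\tilde q-E\tilde q$. The set $T$ in (3) is the image of $T'$ under the continuous map $(\theta,w)\mapsto(\theta,w/\sqrt{Q(\theta,w)})$. Paths in $T'$ therefore give (S3).

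Finally, assume (C). Lemma 2 and the chain rule give the smoothness required in (S4). If $X''$ is constant, the condition on $\mathcal H$ holds because its elements are centered. Otherwise $E[e^{r_\theta}\mid X'']=1$, so $\tau=1/2$, and Jensen's inequality gives $E[r_\theta\mid X'']\le0$. It follows that

$$E\big|E[s_t\mid X'']\big|\le2\sqrt{k(t)}\qquad\text{when }k(t)>0.$$

By continuity, $E[s_t\mid X'']=0$ on $T_0$, and (S4) holds. Theorems 1 and 3 now give all the conclusions. □

We give three examples.

- **Overfitted mixtures.** Take normal location mixtures with identity covariance, a fixed number of components, means in a compact box and weights in the closed simplex. Let $g$ be any member, possibly with fewer components. The ratio $f_\theta/g$ is entire in $\theta$ and is at most $e^{C(1+|x|)}$ in modulus on bounded sets. On $\Theta$, the same bound holds for $g/f_\theta$. So (B) and (C) hold, and $EJ_n=nE\log g(X)+o(1)$.
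- **Networks and reduced rank regression.** Take a tanh network or a product of two matrices as the regression function, with parameters in a compact box, bounded covariates and standard normal errors. If the model contains the truth, then (A) and (C) hold. So $J_n$ is asymptotically unbiased, however redundant the parametrization.
- **A flat optimum.** Let $X\sim N(0,I_2)$, and fit $N((\theta,1-\theta^2/2),I_2)$ with $|\theta|\le1$. Here $K(\theta)=\theta^4/8$, $\tau=1/4$ and $\alpha=1/3$. Asymptotically, the jackknife leaves exactly one third of the bias.

Without a condition on the data, $d\to\infty$ is necessary.

**Theorem 5.** *Let $d_n$ be any sequence that does not tend to infinity. There is a pair $(g,\mathcal M)$ satisfying (A) and (12) for which $EJ_{n,d_n}-nM$ does not tend to zero.*

**Proof.** There are an integer $d$ and an infinite set $\mathcal N$ on which $d_n=d$. For almost every $\rho$, the sequence $(n\rho)_{n\in\mathcal N}$ is equidistributed modulo one (Weyl, 1916). Choose such an irrational $\rho\in(0,1)$, and put $\sigma^2=\rho(1-\rho)$.

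Let $X'$ be standard normal, and let $X''$ be an independent centered Bernoulli$(\rho)$ variable. On $\Theta=\{\theta\in[-1,1]^2:|\theta_1|=|\theta_2|\}$ put $f_\theta=g\exp(\theta^\top x-|\theta|^2/2-1)$, with the remaining mass at a point outside the support of $g$. Then $r_\theta=\theta^\top x-|\theta|^2/2$, so (A) and (12) hold.

Let $S_n'$ and $S_n''$ be the coordinate sums. Unless $|S_n'|+|S_n''|>2n$, we have $\hat L_n-L_n(0)=(|S_n'|+|S_n''|)^2/(4n)$. Up to an exponentially small error, therefore,

$$a_n=\frac{1+\sigma^2}4+\frac{E|S_n''|}{\sqrt{2\pi n}}.$$

Now $E|S_n''|-E|S_{n-1}''|=E\chi(S_{n-1}'')$, where $\chi(y)=E|y+X''|-|y|$. This is the tent function on $[\rho-1,\rho]$ with peak $2\sigma^2$ at zero. Put $\omega(y)=\sigma^{-2}\sum_{i\in\mathbb Z}\chi(i-y)-1$. By the local limit theorem for the binomial distribution,

$$E|S_n''|-E|S_{n-1}''|=\frac{\sigma}{\sqrt{2\pi n}}\{1+\omega((n-1)\rho)+o(1)\}.$$

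Together with $E|S_n''|\sim\sigma\sqrt{2n/\pi}$, this gives

$$EJ_{n,d}-nM=\frac\sigma{2\pi d}\sum_{j=1}^d\omega(n\rho-j\rho)+o(1).$$

The continuous periodic function $\omega$ has corners exactly at $0$ and $-\rho$ modulo one. Since $\rho$ is irrational, exactly one term of $\sum_{j\le d}\omega(y-j\rho)$ has a corner at $y=0$. The sum is therefore not identically zero. By equidistribution, the bias does not tend to zero along $\mathcal N$. □

## 6. Discussions

For two candidates that satisfy (C), and either (B) or both (A) and (12), the expected difference of their JIC values is $2n$ times the difference of their minimal KL divergences, up to $o(1)$. The user needs neither the true order of the model nor the constant $\kappa$, which depends on the singularity. Under (A) and (C), if (12) fails, the jackknife still removes asymptotically at least half of the bias, and exactly half when the best approximating density is not unique.

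For discrete data in classes (A) and (B), it is enough to delete blocks of slowly growing size. Enlarging the deleted set is a known remedy for nonsmoothness in variance estimation (Shao and Wu, 1989). Theorems 4 and 5 show that, for the bias considered here, divergence of $d$ is exactly what a guarantee for the whole class requires.

The mechanism differs from that in regular models. Fit $N(\theta,I_2)$ to standard normal data, with the parameter set of Theorem 5. Theorem 4 shows that $J_n$ is asymptotically unbiased. With probability tending to one, no single deletion changes the sign of a coordinate sum. A direct calculation on that event gives

$$J_n-L_n(0)\Rightarrow\tfrac14(|N_1|+|N_2|)^2-\tfrac12,$$

where $N_1,N_2$ are independent standard normal variables. This limit has mean $1/\pi$. That positive mean is cancelled by the rare samples in which a deletion switches the local maximum. Thus $J_n-L_n(0)$ is not uniformly integrable, and its unbiasedness cannot be read from its limit law.

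Our results concern expectations. They do not extend the almost sure expansion of Lee et al. (2012), give no rate for the remainder in (9), and are not claimed to be uniform as $g$ approaches a singular point. When (S4) fails, Theorem 3 bounds the delete-one bias and Proposition 1 settles the regular case, but we have not classified the singular models in which that bias vanishes.
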